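# Old items against new: binary rating scales when the number of ratings varies

Claude

*Autonomous unpublished manuscript*

**Abstract.** Asking different users different yes/no questions lowers the error of a ranking by mean rating from order $1/\sqrt k$ to $1/(k+1)$, provided that every item has exactly $k$ ratings. We ask what remains of this gain when an item's number of ratings $N$ is random. For every distribution of $N$, we determine the optimal error up to universal constants. Under Kendall's $\tau$ it is $\mathbb E[\sqrt{1+M}/N]$, where $M$ counts the mistakes made in guessing the binary digits of $N$ one at a time. For example, replacing a fixed count $k$ by a Poisson count raises the optimal error from order $1/k$ to order $\sqrt{\log k}/k$. The proof extends the discrepancy bounds of Roth and Halász to arbitrary distributions of the sample size and arbitrary monotone recalibrations. Finally, we show that adaptive questions remove the extra factor, although they cannot improve a ranking by mean rating when the count is fixed.

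## 1 Introduction

A platform that sorts items by mean rating constantly compares means computed from different numbers of users. If all users answer the same question, this is harmless, because every mean estimates the same quantity.

Shan, Sun and Wang [1] recently showed that it is much better to vary the question. When each item receives $k$ binary ratings, the optimal design asks the $i$-th user whether the item's quality quantile is at least $i/(k+1)$. The Kendall error is then $1/(k+1)$. They also proved that adaptive questions cannot improve on this value if items are ranked by their number of positive ratings.

In their model the order of the questions is irrelevant. It matters once items of different ages compete. If the thresholds are asked in increasing order, a median item has a perfect mean after $k/2$ ratings and outranks almost every item that has completed the list. The platform needs a sequence of questions whose prefixes are comparable with one another. This leads to our question:

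> *How well can multiple scales rank items that have received different numbers of ratings, and which feature of the distribution of these numbers determines the answer?*

**Overview of results.**

- We characterize the errors that a sequence of scales can achieve at all ages simultaneously. Up to constants, choosing a sequence is the same as choosing a rule for predicting the binary digits of the age (Theorem 3).
- We deduce the optimal error for every age distribution, under both Kendall's $\tau$ and Spearman's $\rho$ (Theorem 4).
- We show that one adaptive design, based on Laplace's rule of succession, is optimal up to a constant for every age distribution. It can beat all non-adaptive designs by an unbounded factor (Theorem 7).

The table gives the order of the optimal Kendall error when items are ranked by mean rating.

| Design | Any distribution | $N=k$ | $N=1+\mathrm{Poisson}(k)$ | $N$ uniform on $\{1,\dots,k\}$ |
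|---|---|---|---|---|
| Single scale | $\mathbb E[1/\sqrt N]$ | $1/\sqrt k$ | $1/\sqrt k$ | $1/\sqrt k$ |
| Multiple scales | $\mathbb E[\sqrt{1+M}/N]$ | $1/k$ | $\sqrt{\log k}/k$ | $(\log k)^{3/2}/k$ |
| Adaptive scales | $\mathbb E[1/N]$ | $1/k$ | $1/k$ | $(\log k)/k$ |

## 2 Related work

**Rating system design.** Garg and Johari [2] optimize a single binary scale. They let the number of ratings be a function of quality, and they note that equal ages are a stylized assumption. Our model is that of [1] with the fixed count replaced by a random one. Banerjee, Kempe and Kleinberg [3] study ranking from one threshold test per item.

**Irregularities of distribution.** For step scales with thresholds $\tau_1,\tau_2,\dots$, the quantity
$$R_t(\theta)=\#\{i\le t:\tau_i\le\theta\}-t\theta$$
is the classical discrepancy function. Averaged over $t\le k$, it has order at least $\sqrt{\log k}$ in $L^2$ (Roth [4]) and in $L^1$ (Halász [5]). This order is attained [6, 7]. Our lower bound descends from their method of collecting a contribution from each scale.

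These theorems do not answer our question, for two reasons. They average uniformly over $t$. They also compare the mean rating with $\theta$, whereas a ranking is correct if the mean tracks any increasing function of $\theta$. Schmidt [8] and Tijdeman and Voorhoeve [9] studied the sets of $\theta$ on which $R_t(\theta)$ can stay bounded for all $t$. Our branching argument is a quantitative relative of Schmidt's use of iterated derived sets, applied to ages.

**Prediction and rounding.** Our predictors follow the halving and standard optimal algorithms of mistake-bound learning [10]. Our construction combines systematic sampling [11] with a heavy-path decomposition [12].

## 3 Problem formulation

**Ages and schedules.** An item has a quality $\theta$, uniform on $[0,1]$. It also has an independent *age* $N$, its number of ratings, drawn from a distribution $\nu$ on the positive integers.

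A *scale* is a nondecreasing function $\beta:[0,1]\to[0,1]$, and a *schedule* is a sequence of scales $\beta_1,\beta_2,\dots$. Given $\theta$, the ratings are independent of one another and of $N$, and the $i$-th is positive with probability $\beta_i(\theta)$. The schedule may depend on $\nu$. Let $n_t(\theta)$ be the number of positive ratings among the first $t$. The item's score is its mean rating $S=n_N(\theta)/N$.

**Platform objective.** For two independent items $(\theta,S)$ and $(\theta',S')$, the Kendall and Spearman errors are
$$\varepsilon_\nu=\mathbb E\big[1-\operatorname{sgn}(\theta-\theta')\operatorname{sgn}(S-S')\big],$$
$$\tilde\varepsilon_\nu=\mathbb E\big[|\theta-\theta'|\,\big(1-\operatorname{sgn}(\theta-\theta')\operatorname{sgn}(S-S')\big)\big].$$
When $N=k$, these are $1-W_k$ and $\frac13-W_k$ for the corresponding objectives $W_k$ of [1]. The superscript "multiple" denotes the infimum over all schedules, and "single" the infimum over schedules that repeat one scale.

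Throughout, $c$ and $C$ are positive universal constants that may change from line to line, and $A\asymp B$ means $cB\le A\le CB$.

The following comparison, in the spirit of Diaconis and Graham [13], lets us study one item at a time. It holds however the score $S\in[0,1]$ is produced.

**Lemma 1 (Ranking error and displacement).** *Let $G(s)=\mathbb P[S<s]+\frac12\mathbb P[S=s]$. Then*
$$2\,\mathbb E|G(S)-\theta|\le\varepsilon_\nu\le16\,\mathbb E|S-\theta|,\qquad 2\,\mathbb E(G(S)-\theta)^2\le\tilde\varepsilon_\nu\le16\,\mathbb E(S-\theta)^2 .$$

**Proposition 2 (Single scale).** *For every $\nu$, we have $\varepsilon^{\rm single}_\nu\asymp\mathbb E[1/\sqrt N]$.*

Both statements are proved in Appendix A.1.

**Digit predictors.** A *dyadic interval* is a set of integers $[m2^d,(m+1)2^d)$ with $m\ge1$ and $d\ge0$. The maximal ones are the *blocks* $B_p=[2^p,2^{p+1})$.

A *predictor* $\pi$ marks one half of each dyadic interval of length at least two. Let $M_\pi(t)$ be the number of dyadic intervals whose unmarked half contains $t$. Equivalently, the predictor is told how many binary digits $t$ has. It guesses them from left to right, seeing each digit after its guess, and makes $M_\pi(t)$ mistakes.

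The *majority predictor* marks the half of larger $\nu$-mass, and the left half in case of a tie. We write $M_\nu$ for its number of mistakes. If $N$ is constant, then $M_\nu(N)=0$. If $N$ is uniform on $B_p$, then $M_\nu(N)\sim\mathrm{Binom}(p,\frac12)$.

## 4 Local result: the error at each age

Our first theorem describes how a schedule can trade accuracy at one age against accuracy at another.

**Theorem 3.**

*(a) For every predictor $\pi$, there is a random schedule of 0-1 step functions such that*
$$\mathbb E\big(n_t(\theta)-t\theta\big)^2\le\tfrac54\big(1+M_\pi(t)\big)\qquad\text{for all }t\ge1\text{ and }\theta\in[0,1].$$

*(b) For every schedule of $\{0,1\}$-valued scales and every nondecreasing $G:[0,1]\to[0,1]$, there is a predictor $\pi$ such that*
$$\lambda_t:=t\int_0^1\big|G(n_t(\theta)/t)-\theta\big|\,d\theta\ \ge\ c\sqrt{1+M_\pi(t)}\qquad\text{for all }t\ge1 .$$

The proofs are in Appendices A.2 and A.3. We outline them here.

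For (a), we decide which thresholds come before a given age by unbiased rounding. Each rounding adds a bounded variance, so ages treated early are more accurate. We treat the predicted age first and recurse on the intervals where the prediction fails.

For (b), the obstruction is that $n_{t'}-n_t$ is a nondecreasing integer-valued function of quality. It cannot follow a line at the scale on which that line rises by less than one. Hence one of the ages $t,t'$ must fluctuate at a scale determined by $t'-t$. A martingale inequality shows that age $t$ can afford only $O(\lambda_t^2)$ such scales. The set of accurate ages therefore branches little, which makes its digits easy to predict. An entropy bound shows that the recalibration $G$ can hide only a few scales.

## 5 Global result: the optimal error for every age distribution

**Theorem 4.** *For every distribution $\nu$,*
$$\varepsilon_\nu^{\rm multiple}\asymp\mathbb E\left[\frac{\sqrt{1+M_\nu(N)}}{N}\right],\qquad \tilde\varepsilon_\nu^{\rm multiple}\asymp\mathbb E\left[\frac{1+M_\nu(N)}{N^2}\right].$$
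*Schedules of 0-1 step functions achieve the upper bounds, with constants $18$ and $20$ respectively.*

The proof, in Appendix A.4, combines Lemma 1 and Theorem 3 with the near-optimality of the majority predictor. Appendix A.5 evaluates the formula in the following cases.

**Corollary 5.** *Let $k\ge2$ be an integer.*

1. *If $N$ is uniform on $\{k,\dots,k+L-1\}$ with $1\le L\le k$, then $\varepsilon_\nu^{\rm multiple}\asymp\sqrt{\log(2L)}/k$.*
2. *If $N=1+\mathrm{Poisson}(k)$, then $\varepsilon_\nu^{\rm multiple}\asymp\sqrt{\log k}/k$.*
3. *If $\nu(t)$ is nonincreasing in $t$, as for geometric and power laws, then $\varepsilon_\nu^{\rm multiple}\asymp\mathbb E[\sqrt{\log(2N)}/N]$.*
4. *If $k=2^p$ and $N$ is uniform on $\{k+2^j:0\le j<p\}$, then $\varepsilon_\nu^{\rm multiple}\asymp1/k$.*

In the second case $N/k\to1$ in probability, yet the error exceeds that of a fixed count by an unbounded factor. In the fourth case the variance and entropy of $N$ both diverge, yet only a constant factor is lost.

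The same argument gives a statement about discrepancy alone. For uniform $\nu$ it recovers the bounds of Roth and Halász. For general $\nu$ it is, to our knowledge, new.

**Corollary 6.** *For every $\nu$ and every $1\le r\le2$,*
$$\inf_{\tau_1,\tau_2,\ldots\in[0,1]}\ \sum_t\nu(t)\,\|R_t\|_{L^r[0,1]}\asymp\mathbb E\sqrt{1+M_\nu(N)} .$$

## 6 Designing adaptive schedules

Now let each scale depend on the item's earlier ratings, and continue to rank by mean rating. After $n$ positive ratings among $t$, the *succession rule* uses the scale
$$\beta(\theta)=\mathbf 1\Big[\theta\ge\frac{n+1}{t+2}\Big].$$
The threshold is Laplace's estimate, and the feedback mechanism is a form of first-order sigma-delta quantization [14]. The rule does not use $\nu$.

**Theorem 7.** *The succession rule has $\varepsilon_\nu\le16\,\mathbb E[1/N]$ for every $\nu$. When $N=k$, its error is exactly $1/(k+1)$. Every adaptive design ranked by mean rating has $\varepsilon_\nu\ge\frac14\mathbb E[1/N]$.*

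*Proof.* We claim that $n_t(\theta)=\lfloor(t+1)\theta\rfloor$ for $\theta<1$. This holds at $t=0$. If it holds at $t$, then $\lfloor(t+2)\theta\rfloor$ is $n_t$ or $n_t+1$. The second case occurs exactly when $\theta\ge(n_t+1)/(t+2)$, which proves the claim.

Thus $|S-\theta|\le1/N$, and Lemma 1 gives the upper bound. When $N=k$, the score divides $[0,1)$ into $k+1$ equal ordered intervals, so the error is $1/(k+1)$.

For any design, $G(S)$ takes at most $t+1$ values given $N=t$. By inequality (1) of Appendix A.1, its mean distance from $\theta$ is at least $1/(4(t+1))\ge1/(8t)$. Lemma 1 gives the lower bound. ∎

**Changing the aggregation rule.** The extra factor can also be removed without adaptivity. The schedule of Appendix A.2 has $n_{2^p}(\theta)=\lfloor2^p\theta\rfloor$. If an item is scored by the mean of only its first $2^{\lfloor\log_2N\rfloor}$ ratings, its score is within $2/N$ of $\theta$. The error is then at most $32\,\mathbb E[1/N]$. For Poisson ages and large $k$, discarding recent ratings in this way beats every schedule that averages all of them.

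## 7 Conclusion and discussion

Most of the advantage of multiple scales survives unequal ages, provided that the questions are carefully ordered. The remaining loss is determined by how predictable the digits of the age are. The exponential gain in [1] requires changing both elicitation and aggregation, whereas changing either one removes the loss found here.

**Other remedies.** Drawing a fresh random schedule for each item does not avoid the lower bound, since the proof conditions on all such randomness. Adding $b$ fixed fictitious ratings to every item amounts to prepending $b$ constant scales, so the lower bound applies with $N+b$ in place of $N$.

**Limitations.** Our lower-bound constants are small, so the results describe rates and do not quantify the loss at practical values of $k$. The upper bounds for multiple and adaptive scales use exact step functions, while the lower bounds allow arbitrary noisy scales.

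**Open questions.** We assumed that age is independent of quality. It would be interesting to treat platforms on which highly rated items attract ratings faster. The sharp constant for Poisson ages is also open.

## A Appendix

### A.1 Proofs of Lemma 1 and Proposition 2

*Proof of Lemma 1.* Let $A=\operatorname{sgn}(\theta-\theta')-\operatorname{sgn}(S-S')$. Then
$$\varepsilon_\nu=\mathbb E|A|,\qquad\tilde\varepsilon_\nu=\mathbb E[(\theta-\theta')A],\qquad\mathbb E[A\mid\theta,S]=2(\theta-G(S)).$$
Jensen's inequality gives the lower bound on $\varepsilon_\nu$. Since $A$ changes sign when the items are exchanged,
$$\tilde\varepsilon_\nu=2\,\mathbb E[\theta A]=2\,\mathbb E(\theta-G(S))^2+2\big(\mathbb E\theta^2-\mathbb EG(S)^2\big).$$
The quantile of $S$ with ties broken at random is uniform, and $G(S)$ is its conditional mean given $S$. So the last term is nonnegative.

For the upper bounds, put $e=|S-\theta|$ and $e'=|S'-\theta'|$. If $A\neq0$, then $|\theta-\theta'|\le e+e'\le2\max(e,e')$. Also $|A|\le2$, and $\theta'$ is uniform and independent of $(\theta,e)$. By symmetry,
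$$\varepsilon_\nu\le4\,\mathbb P\big[|\theta-\theta'|\le2e\big]\le16\,\mathbb Ee,\qquad\tilde\varepsilon_\nu\le4\,\mathbb E\int_{-2e}^{2e}|v|\,dv=16\,\mathbb Ee^2.\qquad∎$$

We use the following fact several times. Suppose that $Z\ge0$ is defined on a space of total measure $x$, and that $\{Z\le r\}$ has measure at most $2mr$ for all $r>0$. Then
$$\int Z\ \ge\ \int_0^{x/(2m)}(x-2mr)\,dr=\frac{x^2}{4m}.\tag{1}$$
This applies to $Z=|g-\theta|$ when $\theta$ ranges over an interval of length $x$ and $g$, possibly random, takes values in a fixed set of $m$ points.

*Proof of Proposition 2.* The scale $\beta(\theta)=\theta$ has $\mathbb E|S-\theta|\le\mathbb E[1/(2\sqrt N)]$. Conversely, under any single scale,
$$\mathbb P\big[|G(S)-\theta|\le r\mid N=t\big]\le2r\sum_{j=0}^t\max_{0\le y\le1}\binom tjy^j(1-y)^{t-j}.$$
By Stirling's formula, the terms with $0<j<t$ are at most $C\sqrt{t/(j(t-j))}$. Hence the sum is at most $C\sqrt t$. Now apply (1) and Lemma 1. ∎

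### A.2 Proof of Theorem 3(a)

We use the scales $\mathbf 1[\theta\ge\tau_i]$. Set $\tau_1=1$. The ratings with indices in $(2^p,2^{p+1}]$ use the $2^p$ odd multiples of $2^{-p-1}$ in $(0,1)$, in a random order constructed below. In any order, $n_{2^p}(\theta)=\lfloor2^p\theta\rfloor$.

Fix $\theta$, and write $R_t=n_t(\theta)-t\theta$ and $V_t=\mathbb ER_t^2$. Then $V_{2^p}\le1$ for all $p$. The construction does not depend on $\theta$.

**Step 1: settling one age.** Call $t$ *settled* once the set $\{\tau_1,\dots,\tau_t\}$ has been chosen. Initially the powers of two are settled.

Let $x<y$ be consecutive settled ages, let $x<z<y$, and put $\alpha=(z-x)/(y-x)$. Sort the $y-x$ thresholds assigned to $(x,y]$ in increasing order, and draw a fresh uniform $U\in[0,1)$. Assign the $i$-th threshold to $(x,z]$ if $\lfloor\alpha i+U\rfloor>\lfloor\alpha(i-1)+U\rfloor$, and to $(z,y]$ otherwise.

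Exactly $z-x$ thresholds go to $(x,z]$, so this settles $z$. By telescoping, $n_z-n_x=\lfloor\alpha(n_y-n_x)+U\rfloor$. Therefore
$$R_z=(1-\alpha)R_x+\alpha R_y+\xi,$$
where, given all earlier choices, $\xi$ has mean zero and variance at most $\frac14$. By convexity,
$$V_z\le(1-\alpha)V_x+\alpha V_y+\tfrac14.\tag{2}$$

**Step 2: the order of settling.** Let $J=[x,y)$ be a dyadic interval such that $x$ and $y$ are consecutive settled ages. We *process* $J$ as follows.

1. Follow the marked halves $J=J_0\supset J_1\supset\dots\supset J_r=\{q\}$, and settle $q$ unless $q=x$.
2. Settle the midpoints of $J_0,\dots,J_{r-1}$ in this order, skipping $q$. The midpoint of $[x',y')$ is $(x'+y')/2$.
3. Process the unmarked halves of $J_0,\dots,J_{r-1}$. The endpoints of each are now consecutive settled ages.

Processing every block settles every age and defines the schedule.

**Step 3: the variance.** Suppose that $V_x,V_y\le v$. Then $V_q\le v+\frac14$ by (2). We show by induction on $i$ that both endpoints of $J_i$ have $V\le v+\frac34$.

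Let $z\ne q$ be the midpoint of $J_i$. When $z$ is settled, its settled neighbors are $q$ and one endpoint of $J_i$. Since $q\in J_i$, it is at least as close to $z$ as that endpoint is. So $q$ has weight at least $\frac12$ in (2), and
$$V_z\le\tfrac12\big(v+\tfrac14\big)+\tfrac12\big(v+\tfrac34\big)+\tfrac14=v+\tfrac34 .$$

Thus each level of recursion raises the bound at the endpoints by at most $\frac34$. An age $t$ is the point $q$ of an interval processed at recursion depth $M_\pi(t)$, where blocks have depth zero. Hence $V_t\le1+\frac34M_\pi(t)+\frac14$. ∎

### A.3 Proof of Theorem 3(b)

We measure branching by the Horton–Strahler number, which we call *rank*. For subsets $T$ of a block it is defined as follows. The empty set has rank $-1$, and nonempty sets have rank at least $0$. For $r\ge0$, we have $\operatorname{rank}T\ge r+1$ if and only if some dyadic interval has both halves meeting $T$ in sets of rank at least $r$.

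Rank is monotone under inclusion. If $T$ lies in a dyadic interval $J$, then the interval in the definition also lies in $J$, because both of its halves meet $J$.

**Lemma 8 (Accurate ages branch little).** *Let $\Lambda\ge1$, and let $T\subseteq B_p$ satisfy $\lambda_t\le\Lambda$ for all $t\in T$. Then $\operatorname{rank}T\le C\Lambda^2$.*

*Proof.* Assume that $T$ is nonempty. Choose $K=5^h$ with $2^{p+1}\le K<5\cdot2^{p+1}$. Then $t<K<10t$ for all $t\in T$.

**Step 1: a measure on scores.** Put $u_0=0$, $u_K=1$, and $u_i=G(i/K)$ for $0<i<K$. For $i\in\Omega:=\{0,\dots,K-1\}$, let $x_i$ be the length of $[u_i,u_{i+1}]$ and let $w_i$ be its midpoint. The $x_i$ sum to one. For $t\in T$ define
$$g_t(\theta)=G(n_t(\theta)/t),\qquad D_t(i)=n_t(w_i)-ti/K .$$
For $0\le j\le K$, monotonicity of $G$ gives
$$\frac{n_t(\theta)}t>\frac jK\ \Longrightarrow\ g_t(\theta)\ge u_j,\qquad\frac{n_t(\theta)}t<\frac jK\ \Longrightarrow\ g_t(\theta)\le u_j.\tag{3}$$

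Call $i$ *thin* if it lies in an interval $I\subseteq\Omega$ with $\sum_{j\in I}x_j<|I|/(4K)$. A minimal cover of the thin points by such intervals covers each point at most twice. So the thin points have $x$-mass at most $\frac12$.

Let $\mu$ be the distribution $(x_i)$ conditioned on the points that are not thin, so that $\mu_i\le2x_i$. We claim that
$$\mathbb E_\mu|D_t|\le641\Lambda\quad(t\in T),\qquad\sum_i\mu_i^2\le\frac{480\Lambda}K.\tag{4}$$

For the first bound, let $i$ not be thin, and suppose that $d=\lfloor|D_t(i)|\rfloor\ge1$. If $D_t(i)>0$, then $n_t(w_i)/t\ge i/K+d/t>(i+d)/K$. Hence $i+d<K$, and (3) gives $g_t\ge u_{i+d}$ on $[w_i,u_{i+1}]$. Therefore
$$\int_{u_i}^{u_{i+1}}|g_t(\theta)-\theta|\,d\theta\ \ge\ \frac{x_i}2(u_{i+d}-u_{i+1})+\frac{x_i^2}8\ \ge\ \frac{x_i}8(x_i+\dots+x_{i+d-1})\ \ge\ \frac{x_id}{32K}.$$
If $D_t(i)<0$, then $n_t(w_i)/t<(i-d)/K$. Hence $i>d$ and $g_t\le u_{i-d+1}$ on $[u_i,w_i]$, and the same bound follows from the sum $x_{i-d+1}+\dots+x_i$. Summing over $i$ gives $\mathbb E_\mu\lfloor|D_t|\rfloor\le64K\lambda_t/t\le640\Lambda$.

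For the second bound, fix $t\in T$. On $[u_i,u_{i+1}]$, replace $g_t(\theta)$ by the nearest point of that interval. This does not increase $|g_t(\theta)-\theta|$. Since $t<K$, at most one multiple of $1/t$ lies in $[i/K,(i+1)/K]$. By (3), the modified function takes at most three values. So (1) gives $\lambda_t/t\ge\sum_ix_i^2/12$, and $\sum_i\mu_i^2\le48\lambda_t/t$. This proves (4).

**Step 2: few levels are bad.** For $0\le j\le h$, let $\mathcal P_j$ be the partition of $\Omega$ into consecutive intervals of length $5^j$. For $j<h$, a *node of level $j$* is a member of $\mathcal P_{j+1}$ of positive $\mu$-mass. It has five children in $\mathcal P_j$. A node is *balanced* if each child carries at least a tenth of its mass. A level is *bad* if its balanced nodes have total mass less than $\frac12$.

By (4), the entropy of $\mu$ satisfies
$$H(\mu)\ge-\ln\sum_i\mu_i^2\ge\ln K-\ln(480\Lambda).$$
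By the chain rule, $\ln K-H(\mu)$ is a sum over all nodes. Each node contributes its mass times the relative entropy of its child distribution with respect to the uniform distribution.

At an unbalanced node these two distributions are at total variation distance at least $\frac1{10}$. By Pinsker's inequality, the relative entropy is at least $\frac1{50}$. Each bad level therefore contributes at least $\frac1{100}$.

We also declare the two indices $j=-1,-2$ to be bad levels. In total, at most $2+100\ln(480\Lambda)$ levels are bad.

**Step 3: few levels are active for each age.** Put $\eta=\frac1{400}$ and
$$\Delta_j^t=\mathbb E_\mu[D_t\mid\mathcal P_j]-\mathbb E_\mu[D_t\mid\mathcal P_{j+1}],\qquad0\le j<h.$$
Call level $j$ *active for $t$* if $\mu(|\Delta_j^t|\ge\eta)\ge\frac1{40}$.

We use Burkholder's weak-type inequality [15]: a finite martingale with final value $f$ and differences $\Delta_j$ satisfies
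$$\mathbb P\Big[\big(\textstyle\sum_j\Delta_j^2\big)^{1/2}\ge s\Big]\le\frac{3\,\mathbb E|f|}s\qquad(s>0).$$

Suppose that $a\ge1$ levels are active for $t\in T$. Let $Z$ count the active levels $j$ at which $|\Delta_j^t|\ge\eta$. Then $Z\le a$ and $\mathbb E_\mu Z\ge a/40$, so $\mu(Z\ge a/80)\ge\frac1{80}$. Burkholder's inequality with $s=\eta\sqrt{a/80}$, together with (4), gives $a\le C\Lambda^2$.

**Step 4: two ages force an active level.** We claim the following.

> Let $t<t'$ belong to $T$, and let $j$ be a level that is not bad. If $\delta:=(t'-t)5^j/K$ lies in $[\frac1{100},\frac1{10}]$, then $j$ is active for $t$ or for $t'$.

The function $\phi(i)=n_{t'}(w_i)-n_t(w_i)$ is integer-valued and nondecreasing, because the scales are. Moreover,
$$D_{t'}(i)-D_t(i)=\phi(i)-\delta i/5^j.$$
Take a balanced node of level $j$ with children $Q_1<\dots<Q_5$. Let $\bar\phi_r$ and $z_r$ be the $\mu$-averages of $\phi(i)$ and $i/5^j$ over $Q_r$. Then $z_5-z_1<5$ and $z_4-z_2>1$.

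Suppose that $|\Delta_j^t|<\eta$ and $|\Delta_j^{t'}|<\eta$ on all five children. Then
$$\big|\bar\phi_r-\bar\phi_{r'}-\delta(z_r-z_{r'})\big|<4\eta=\tfrac1{100}\qquad\text{for all }r,r'.\tag{5}$$
In particular, $\bar\phi_5-\bar\phi_1<1$. By monotonicity, every value of $\phi$ on $Q_2\cup Q_3\cup Q_4$ lies in $[\bar\phi_1,\bar\phi_5]$. This interval contains at most one integer, so $\bar\phi_2=\bar\phi_4$. Now (5) gives $\delta<\frac1{100}$, a contradiction.

Thus each balanced node has a child on which $|\Delta_j^t|\ge\eta$ or $|\Delta_j^{t'}|\ge\eta$. These children have total mass at least $\frac1{20}$. One of the two events therefore has mass at least $\frac1{40}$, which proves the claim.

**Step 5: descent.** Let $T'\subseteq T$ have rank at least $r+5$, where $r\ge0$. We first find subsets $X,Y\subseteq T'$ of rank at least $r$ such that
$$s:=\min Y-\max X>0,\qquad\operatorname{diam}X\le s/8,\qquad\operatorname{diam}Y\le s/8 .$$

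Choose a dyadic interval whose left half $J^-$ and right half $J^+$ each meet $T'$ in rank at least $r+4$. Inside $J^-$, choose a dyadic interval whose halves each meet $T'$ in rank at least $r+3$, and let $I$ be its left half. Every point of $I$ is at distance more than $|I|$ from $J^+$.

Three more applications of the definition of rank give a dyadic interval inside $I$, of length at most $|I|/8$, that meets $T'$ in a set $X$ of rank at least $r$. Construct $Y\subseteq J^+$ symmetrically, using a right half. These sets have the required properties.

Let $j(s)$ be the integer $j$ with $\frac1{100}\le s5^j/K<\frac1{20}$. Since $1\le s<K$, we have $-2\le j(s)<h$. Every pair $t\in X$, $t'\in Y$ has $s\le t'-t\le2s$. By Step 4, at least one of the following holds:

- level $j(s)$ is bad;
- level $j(s)$ is active for every member of $X$;
- level $j(s)$ is active for every member of $Y$.

Replace $T'$ by $X$ if one of the first two cases holds, and by $Y$ otherwise. The gap in the next round is at most $s/8$, so the next level is strictly larger.

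Starting from $T$, we can perform $\lfloor\operatorname{rank}T/5\rfloor$ rounds and end with a nonempty set. For any $t$ in this set, the levels found are distinct, and each is bad or active for $t$. Steps 2 and 3 give
$$\lfloor\operatorname{rank}T/5\rfloor\le2+100\ln(480\Lambda)+C\Lambda^2 .\qquad∎$$

*Proof of Theorem 3(b).* Fix a block $B_p$. For integers $a\ge0$, let $T_a=\{t\in B_p:\lambda_t\le2^a\}$. For a dyadic interval $J\subseteq B_p$, let $a(J)$ be the least $a$ such that $T_a$ meets $J$. The predictor marks a half of $J$ in which $T_{a(J)}$ has the larger rank. By the definition of rank, $T_{a(J)}$ has strictly smaller rank in the unmarked half than in $J$.

Follow the dyadic intervals from $B_p$ down to $\{t\}$. Along this chain $a(J)$ is nondecreasing, and it ends at $a^*=a(\{t\})$. For fixed $a$, the rank of $T_a\cap J$ never increases, and it drops at each mistake made while $a(J)=a$. So there are at most $1+\operatorname{rank}T_a$ such mistakes. By Lemma 8,
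$$1+M_\pi(t)\le1+\sum_{a=0}^{a^*}(1+C4^a)\le C\,4^{a^*}.$$

Inequality (1) with $m=t+1$ gives $\lambda_t\ge\frac18$. Hence $2^{a^*}\le\max(1,2\lambda_t)\le8\lambda_t$, and $1+M_\pi(t)\le C\lambda_t^2$. ∎

### A.4 Proofs of Theorem 4 and Corollary 6

The next lemma is an instance of Lenglart's domination argument [16].

**Lemma 9 (Majority is nearly optimal).** *For every predictor $\pi$, conditionally on any block of positive probability containing $N$,*
$$\mathbb EM_\nu(N)\le\mathbb EM_\pi(N),\qquad\mathbb E\sqrt{M_\nu(N)}\le3\,\mathbb E\sqrt{M_\pi(N)}.$$

*Proof.* Reveal the digits of $N$ in order. At each step, the conditional probability of a mistake is no larger for the majority predictor than for $\pi$. This gives the first inequality.

For an integer $s\ge1$, stop just after the $s$-th mistake of $\pi$, or after the last digit if there is no such mistake. Whether a step is taken depends only on earlier digits. So the expected number of majority mistakes up to this time is at most $\mathbb E\min(M_\pi,s)$. By Markov's inequality,
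$$\mathbb P[M_\nu\ge s]\le\mathbb P[M_\pi\ge s]+\mathbb E\min(M_\pi/s,1).$$
Multiply by $\sqrt s-\sqrt{s-1}$ and sum over $s$. The second inequality follows because, for every integer $m\ge1$,
$$\sum_{s\ge1}(\sqrt s-\sqrt{s-1})\min(m/s,1)\le\sqrt m+m\int_m^\infty\frac{dy}{2y^{3/2}}=2\sqrt m.\qquad∎$$

In particular, $\mathbb E\sqrt{1+M_\nu}\le4\,\mathbb E\sqrt{1+M_\pi}$ on each block. Since $N$ varies by less than a factor of two within a block, every predictor satisfies
$$\mathbb E\frac{\sqrt{1+M_\nu(N)}}N\le8\,\mathbb E\frac{\sqrt{1+M_\pi(N)}}N,\qquad\mathbb E\frac{1+M_\nu(N)}{N^2}\le4\,\mathbb E\frac{1+M_\pi(N)}{N^2}.\tag{6}$$

*Proof of Theorem 4.* Apply Theorem 3(a) to the majority predictor. On average over the random schedule,
$$\mathbb E|S-\theta|\le\sqrt{\tfrac54}\ \mathbb E\frac{\sqrt{1+M_\nu(N)}}N,\qquad\mathbb E(S-\theta)^2\le\tfrac54\,\mathbb E\frac{1+M_\nu(N)}{N^2}.$$
Each inequality therefore holds for some fixed schedule. Lemma 1 gives the upper bounds.

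For the lower bounds, take any schedule and let $G$ be the function in Lemma 1. Realize the $i$-th rating as $\mathbf 1[U_i\le\beta_i(\theta)]$, where the $U_i$ are independent uniform variables that are independent of $(\theta,N)$.

Condition on $U=(U_i)$, keeping the same function $G$. The ratings become nondecreasing $\{0,1\}$-valued functions of $\theta$, and the law of $(\theta,N)$ is unchanged. Theorem 3(b) and (6) give, for every $U$,
$$\mathbb E\big[|G(S)-\theta|\bigm|U\big]=\sum_t\nu(t)\frac{\lambda_t}t\ge c\,\mathbb E\frac{\sqrt{1+M_\nu(N)}}N.$$
Using Jensen's inequality as well,
$$\mathbb E\big[(G(S)-\theta)^2\bigm|U\big]\ge\sum_t\nu(t)\frac{\lambda_t^2}{t^2}\ge c\,\mathbb E\frac{1+M_\nu(N)}{N^2}.$$
Average over $U$ and apply Lemma 1. ∎

*Proof of Corollary 6.* Theorem 3(a) gives a random sequence with $\mathbb E\|R_t\|_{L^2}\le\sqrt{\frac54(1+M_\nu(t))}$ for all $t$. This proves the upper bound. For the lower bound, take $G(s)=s$ in Theorem 3(b), so that $\lambda_t=\|R_t\|_{L^1}$, and apply Lemma 9. ∎

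### A.5 Proof of Corollary 5

Each mistake of the majority predictor at least halves the remaining $\nu$-mass, and only $\lfloor\log_2t\rfloor$ digits are guessed. Hence
$$M_\nu(t)\le\min\{\log_2(1/\nu(t)),\ \log_2t\}.\tag{7}$$

If $t$ is uniform on a dyadic interval of length $2^d$, every predictor makes $\mathrm{Binom}(d,\frac12)$ mistakes on the last $d$ digits. Every interval $I$ of positive integers contains a dyadic interval of length at least $|I|/4$. Therefore
$$\sum_{t\in I}\sqrt{1+M_\nu(t)}\ge c\,|I|\sqrt{\log(2|I|)}.\tag{8}$$

We now evaluate the formula of Theorem 4.

1. Here $k\le N<2k$ and $\nu(N)=1/L$. Apply (7) and (8).

2. By Stirling's formula, $\nu(t)\ge c/\sqrt k$ for $k<t\le k+\sqrt k$. So (8) gives the lower bound. The upper bound follows from (7) and the Cauchy–Schwarz inequality, using $\mathbb E\log_2N\le\log_2(k+1)$ and $\mathbb EN^{-2}\le2/k^2$.

3. The upper bound follows from (7). By (8) and monotonicity of $\nu$, the block $B_p$ contributes at least $c\,\nu(2^{p+1})\sqrt{p+1}$ to the formula. The next block $B_{p+1}$ contributes at most $C\,\nu(2^{p+1})\sqrt{p+1}$ to $\mathbb E[\sqrt{\log(2N)}/N]$. The age $t=1$ contributes order $\nu(1)$ to both. Summing gives the lower bound.

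4. The predictor that always guesses $0$ makes exactly one mistake on each age in the support. The upper bound follows from (6), and the lower bound from $N<2k$. ∎
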